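# A POISONED STREAM CAN CALIBRATE ITSELF: THE EXACT CRITICAL BUDGET FOR LABEL-FREE ANOMALY CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector calibrated on data containing a fraction $\epsilon$ of poison misses its operating level by order $\epsilon$ in the worst case. Known ways of removing this error use labels or clean data. We ask whether a stream of calibration windows, all poisoned, can do without either. The attacker knows the detector, the normal score distribution and the past, and spends a total budget as it likes, but cannot see the window it is poisoning. The answer depends only on the law of the number of honest points per window, through the complex zeros of its generating function. We determine the critical budget exactly: it is the least mean of a count distribution whose generating function shares those zeros that lie in the closed unit disc. Below this budget the calibration error tends to zero. Above it, two different normal distributions can generate the same stream. When the zeros are simple, nonzero and interior, weighting each window by a function of its size gives error $O(T^{-1/2})$ from $T$ windows at every subcritical budget. For large windows we prove three sharp rates: $\epsilon$ under constant load, $\epsilon^2+\epsilon/\sqrt T$ under a fluctuating integer load with no such zero, and $\epsilon/\sqrt T$ when there is an interior zero.

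## 1 INTRODUCTION

Split conformal calibration turns anomaly scores into decisions with false alarm rate $\alpha$, provided the calibration data are clean (Vovk et al., 2005). *Robust Conformal Anomaly Detection under Calibration Poisoning* (Anonymous, 2027) shows that a poisoned fraction $\epsilon=\alpha$ disarms the detector, and proposes two repairs. The trimmed rule RCAD confines the operating level to a bracket of width about $2\epsilon$. The rule RCAD-U compares the calibration set with a clean reference. In an appendix on periodic recalibration, the authors take that reference from the stream itself and find that their estimator then sees only a difference of contamination rates.

This raises a question: is there any rule for which the stream is its own reference? For independent draws from a mixture there is none, because the mixture does not determine its clean component. A stream, however, records something that pooling discards, namely how many points arrived in each window. Honest traffic fluctuates, and an attacker who cannot see the fluctuation cannot follow it.

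Let $N$ be the honest volume of a window, and suppose $\mathbb E\,\zeta^N=0$ for some complex $\zeta$. Give a window of total size $m$ the weight $\zeta^m$. If the attacker adds $M$ points, each receives expected weight $\zeta^M\,\mathbb E\,\zeta^N=0$, whatever its score. The honest points receive total expected weight $\zeta^M\,\mathbb E[N\zeta^N]$, which need not vanish. If $|\zeta|>1$, rare large bursts can exploit these weights. We show that the zeros with $|\zeta|\le1$ account for everything that any rule can identify.

**Contributions.**

- For every volume law with an exponential moment, we find the budget at which consistent calibration becomes impossible. It is the value of a linear program (Theorem 6).
- The dual of that program supplies window weights that cancel the poison at the parametric rate (Theorem 7).
- For large windows we prove minimax rates whose constants do not depend on window size. Any load fluctuation makes the bias second order in $\epsilon$ in both directions, and an interior zero removes it (Theorem 8).
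- Every rule that pools its windows has error of order at least $\epsilon$. So does every rule facing an attacker who sees the current load (Proposition 9).

Section 2 discusses earlier work, Section 3 gives the model, rules and theorems, and Section 4 evaluates them on examples. Sections 5 and 6 discuss scope and conclude. Appendix A contains the proofs.

## 2 LITERATURE REVIEW

**Contaminated calibration.** Clarkson et al. (2024), Wang (2026) and Zhang et al. (2026) analyze conformal calibration in the mixture model of Huber (1964). There an error of order $\epsilon$ is unavoidable, by a standard two-point argument (Chen et al., 2018). Bashari et al. (2025) recover power with a labeling budget. Mahmoudi and Liu (2026) prove that no valid label-free rule on a single sample resists a poisoned share much above $\alpha$, and point to labels or limits on that share as remedies. Huber's model corresponds to our constant-load case. We show that window sizes are a further source of information, and that they can remove the barrier entirely.

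**Batches and oblivious attackers.** Batch structure reduces the effect of wholly corrupted batches (Qiao and Valiant, 2018). In that work and in Aliakbarpour et al. (2026), perturbations inside every batch leave an error that more batches do not remove. Their batches have a fixed size. Obliviousness is known to permit consistency in linear regression (Bhatia et al., 2017).

**Identification through transforms.** Regressing a window's count below a threshold on its size is an errors-in-variables problem. It is classical that a non-Gaussian regressor can identify the slope in such problems (Geary, 1942; Reiersøl, 1950). Bhalerao et al. (2003) use zeros of a generating function to isolate a collective effect in particle collisions. Zero-free generating functions also underlie quasi-infinite divisibility (Lindner et al., 2018), and our duality argument is the usual one for moment problems (Karlin and Studden, 1966). Our errors are adversarial, nonnegative and limited only in total. These constraints single out the unit disc and produce an exact critical budget, which to our knowledge is new.

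## 3 METHODOLOGY

### 3.1 SETUP AND THREAT MODEL

The detector is fixed, and normal scores have an unknown continuous distribution function $F$. Fix $\alpha\in(0,1)$ and put $q=1-\alpha$. Window $t=1,\dots,T$ contains $N_t$ honest scores drawn independently from $F$. Honest windows are independent, and $N_t$ has law $\nu$ with mean $\lambda>0$. We assume that $g(s)=\mathbb E\,s^N$ is finite for some $s>1$.

The attacker adds $M_t$ arbitrary scores to window $t$, subject only to

$$M_1+\dots+M_T\le bT. \tag{1}$$

It may randomize. It knows $F$, $\nu$, the calibration rule and all earlier windows, but its choice for window $t$ is independent of that window's honest traffic. The defender sees each window as an unordered collection. Write $m_t=N_t+M_t$ for its size and $C_t(x)$ for its number of scores at most $x$.

A rule decides which scores to flag, and the oracle flags $x$ when $F(x)>q$. The *risk* of a rule is the probability that it disagrees with the oracle on a fresh normal score. For a threshold $\hat\theta$ this equals $\mathbb E|F(\hat\theta)-q|$, the expected error in operating level. Let $R_T(\nu,b)$ be the minimax risk over all $F$ and all attackers, for rules that may know $\nu$ and $b$.

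A rule has *resolution* $r$ if, for every $F$, every attacker and every $x$, it disagrees with the oracle at $x$ with probability at most $r^2/(F(x)-q)^2$. Its risk is then at most $\int\min\{1,r^2/u^2\}\,du=4r$.

**Definition 1 (Critical budget).** Let $g_{\rm in}$ be the monic polynomial whose zeros are those of $g$ in $|s|\le1$, counted with multiplicity. Set

$$b^\star(\nu)=\inf\{\mathbb E M:\ M\text{ is finitely supported on }\{0,1,\dots\}\text{ and }g_{\rm in}(s)\text{ divides }\mathbb E\,s^M\}. \tag{2}$$

### 3.2 TWO CALIBRATION RULES

**Definition 2 (Weighted rule, known volume law).** Take simple zeros $\zeta$ of $g$ with $0<|\zeta|<1$, complex coefficients $a_\zeta$ and a number $b_0$ such that

$$v_j:=\operatorname{Re}\sum_\zeta a_\zeta\zeta^j\ \ge\ b_0-j\qquad\text{for all }j\ge0. \tag{3}$$

Put $w(m)=\operatorname{Re}\sum_\zeta a_\zeta\zeta^{m-1}/g'(\zeta)$. Flag $x$ when $\sum_t w(m_t)\,(C_t(x)-qm_t)>0$.

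One zero already suffices for $a_\zeta=b_0=1/|1-\zeta|$, because $|1-\zeta^j|\le j|1-\zeta|$.

The second rule is for large windows and does not need the volume law exactly. In the *load model*, $N_t$ is Poisson with mean $nW_t$, where the loads $W_t\ge1$ are bounded and i.i.d. We write $b=\epsilon n$ and $L(z)=\mathbb E\,e^{-zW}$, so that $g(1-z/n)=L(z)$.

**Definition 3 (Ratio rule).** For a test score $x$, define

$$G_\tau(z)=\frac1T\sum_{t=1}^T\ \prod_{y\in\text{window }t}\Big(1-\frac zn\Big)\big(1+i\tau(\mathbf 1\{y\le x\}-q)\big).$$

The *difference version* uses the functional $\Lambda f=f(2)-f(1)$. The *contour version* uses $\Lambda f=\frac1{2\pi i}\oint_\Gamma f(z)\,dz$, where $\Gamma$ is a circle in $\operatorname{Re}z>0$ that encloses a zero of $L$ and passes through none. With $\tau=\gamma/b$ for a small constant $\gamma$, put

$$S(x)=-\operatorname{Im}\Lambda(G_\tau/G_0),\qquad \bar p(x)=\frac{\sum_tC_t(x)}{\sum_tm_t},$$

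each set to $0$ if undefined. If $|\bar p(x)-q|>3\epsilon$, flag $x$ when $\bar p(x)>q$. Otherwise flag it when $S(x)>0$.

### 3.3 ANALYSIS

Let $j_0$ be the least point of the support of $\nu$. Let $\mathcal V$ be the space of real sequences that are linear combinations of the sequences $j^r\zeta^j$. Here $\zeta\ne0$ ranges over the zeros of $g_{\rm in}$, and $r$ is less than the multiplicity of $\zeta$.

**Lemma 4 (Duality).** *The budget $b^\star$ is finite, and some $v\in\mathcal V$ satisfies $v_j\ge b^\star-j$ for all $j\ge j_0$. This $v$ has no term $j^r\zeta^j$ with $|\zeta|=1$ and $r\ge2$.*

Write $u_p=py_1+(1-p)y_2$. If $F(x)=p$, the honest counts on the two sides of $x$ have joint generating function $g(u_p)$. An independent attack multiplies it by a probability generating function (pgf) $A(y_1,y_2)$.

**Lemma 5 (The cost of ambiguity).** *Suppose $g(u_p)A=g(u_{p'})B$, where $p\ne p'$ and $A,B$ are pgfs with finite means. Then the attack $A$ adds at least $b^\star$ points on average.*

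**Theorem 6 (Exact critical budget).** *If $b<b^\star(\nu)$, then $R_T(\nu,b)\to0$. If $b>b^\star(\nu)$, then $\liminf_TR_T(\nu,b)>0$. Moreover, $b^\star>0$ if and only if $g$ has a zero $\zeta$ with $|\zeta|\le1$, and every such zero gives*

$$\frac1{|1-\zeta|}\le b^\star\le\lambda. \tag{4}$$

The impossibility half is constructive. It gives two attacks, independent across windows and of mean size below $b$, under which different normal distributions produce exactly the same law of windows.

**Theorem 7 (Parametric rate up to the critical budget).** *For $b<b_0$ and every $T$, the weighted rule has resolution*

$$r=\frac{K}{(b_0-b)\sqrt T},\qquad K=\sup_m m|w(m)|<\infty. \tag{5}$$

*If all zeros of $g_{\rm in}$ are simple and satisfy $0<|\zeta|<1$, one can take $b_0=b^\star$.*

The constants so far depend on $\nu$. The next theorem shows that the gain survives as windows grow, and that fluctuation helps even when $b^\star=0$.

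**Theorem 8 (Three rates for large windows).** *In the load model there is $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-2}$ and $T\ge1$. All constants depend only on $\alpha$ and the law of $W$.*

*(a) If $W$ is constant, then $R_T\asymp\epsilon$.*

*(b) If $W$ is not constant, the difference version of the ratio rule has resolution $O(\epsilon^2+\epsilon/\sqrt T)$. If also $W$ is integer valued and $L$ has no zero with $\operatorname{Re}z\ge0$, then*

$$R_T\asymp\epsilon^2+\epsilon/\sqrt T.$$

*(c) If $L$ has a zero with $\operatorname{Re}z>0$, the contour version has resolution $O(\epsilon/\sqrt T)$, and*

$$R_T\asymp\epsilon/\sqrt T.$$

RCAD's drift is second order upward but first order downward. Part (b) makes both directions second order, and part (c) removes both.

**Proposition 9 (What the gain requires).** *In the setting of Theorem 8, for every law of $W$, the minimax risk is at least $c\epsilon$ if rules see only the pooled scores. The same bound holds for all rules if the attacker sees $W_t$ before poisoning window $t$.*

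The first statement covers split conformal, RCAD and every other label-free trimming of the pooled sample.

**Corollary 10 (Type-I error and power).** *A rule with resolution $r$ has type-I error within $4r$ of $\alpha$. Let $Z$ be an anomaly score independent of the stream, and let $\pi_0$ be the oracle's power. For every $\eta>0$, the rule's power is at least*

$$\pi_0-\mathbb P\big(q<F(Z)\le q+\eta\big)-r^2/\eta^2.$$

The resolution in Eq. (5) does not depend on $\alpha$. Once $4r<\alpha$, running the weighted rule at level $\alpha-4r$ therefore controls type-I error at $\alpha$ in finite samples, against every attack within budget.

## 4 EXAMPLES

**Quiet and busy windows.** Let the load be $1$ with probability $1/3$ and $2$ with probability $2/3$. Then $L$ vanishes at $z=\log2+i\pi$, and $\zeta=1-z/n$ lies inside the unit disc for $n\ge8$. This one zero gives $b_0=n/|z|>0.18\lambda$. The weighted rule thus cancels poison amounting to 18% of the honest volume, however small $\alpha$ is.

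Now exchange the two probabilities. The zeros move to $\operatorname{Re}z=-\log2$, so $b^\star=0$, and Theorem 8(b) gives a permanent error of order $\epsilon^2$. The two loads have the same range and the same variance.

**A jump from nothing to half the stream.** Let $N=n$ with probability $\beta$ and $N=0$ otherwise, and put $\rho=(1-\beta)/\beta$. For $\beta<1/2$ all zeros lie outside the disc, so $b^\star=0$. For $\beta\ge1/2$, reducing $\mathbb E s^M$ modulo $s^n+\rho$ and setting $s=1$ shows that any feasible $M$ has $\mathbb E(-\rho)^{\lfloor M/n\rfloor}=0$. Hence $1\le(1+\rho)\,\mathbb EM/n$, and $b^\star=n\beta=\lambda$. The tolerable poisoned share jumps from $0$ to $1/2$ at $\beta=1/2$.

**Standard laws.** Poisson and negative binomial volumes have zero-free generating functions, so $b^\star=0$. Overdispersion alone therefore does not give consistency. If $N$ is uniform on $d$ consecutive integers, any feasible $M$ has $M-j_0$ nonnegative and uniform modulo $d$, so $b^\star=\lambda$.

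## 5 DISCUSSION

Anonymous (2027) found that access to the detector made little difference to their attacker. Our bounds give the attacker the detector and identify a secret that does matter, the current load. They also give operators a reason to retain window boundaries.

The results rely on a normal score distribution that does not vary with volume or time, and on fluctuations the attacker cannot predict. A known daily cycle does not qualify. Our rules decide score by score, so the flagged set need not be a half-line. Three cases remain open: the endpoint $b=b^\star$, sharp rates when the rightmost zeros of $L$ lie on the imaginary axis, and the lower bound in Theorem 8(b) for non-integer loads. We report no experiments and have not optimized constants.

## 6 CONCLUSION

A poisoned stream can replace a clean reference when the attacker's budget is below $b^\star(\nu)$, and cannot when it is above. This budget is determined by traffic volumes alone. In large windows, any unpredictable load fluctuation reduces the bias from first to second order, and one interior zero eliminates it.

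## A PROOFS

Let $\mathcal G_t$ be generated by the earlier windows and the attacker's choices through window $t$. Honest window $t$ is independent of $\mathcal G_t$. The *predictable part* of an average $T^{-1}\sum_tU_t$ of window statistics is $T^{-1}\sum_t\mathbb E[U_t\mid\mathcal G_t]$. If $U_t$ takes values in a Hilbert space and $\|U_t\|\le K$, orthogonality of martingale differences gives

$$\mathbb E\,\|\text{average}-\text{predictable part}\|^2\le K^2/T. \tag{6}$$

Put $\bar\alpha=\min\{\alpha,q\}$. The symbol $\succeq$ denotes coefficientwise inequality.

**Two-point reduction.** In *world $p$*, normal scores have density $p$ on the cell $[0,1]$ and $1-p$ on the cell $(1,2]$. The attacker chooses a count for each cell and places its points uniformly within cells. The cell counts are then sufficient.

Compare worlds $q$ and $q+\delta$, where $0<\delta<\alpha$. Their oracles disagree on $(q/(q+\delta),1)$. This interval has length at least $\delta$, and both densities on it are at least $q$. Every rule therefore has risk at least

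$$\tfrac12\,q\delta\,(1-\mathrm{TV}) \tag{7}$$

in one of the worlds, where TV is the total variation distance between the laws of the observed counts.

We enforce Eq. (1) by stopping an attack just before it would overspend. This changes TV by at most the sum of the two probabilities of overspending.

### A.1 PROOF OF LEMMA 4

A finitely supported $M$ is feasible in Eq. (2) exactly when $M\ge j_0$ and $\mathbb Ev_M=0$ for all $v\in\mathcal V$. If $\mathcal V=\{0\}$, then $b^\star=j_0$ and $v=0$ works. Otherwise let $V_j\in\mathbb R^d$ list the $j$-th terms of a basis of $\mathcal V$.

We claim that $0$ is interior to the convex hull of $\{V_j:j\ge j_0\}$. If not, a separating hyperplane gives a nonzero $v\in\mathcal V$ with $v_j\ge0$ for all $j\ge j_0$. For each $k\ge0$, the function $s^kg(s)$ has all the zeros of $g_{\rm in}$, so $\mathbb Ev_{N+k}=0$. Since $\nu(j_0)>0$, this forces $v_{j_0+k}=0$ for every $k$. The sequences $j^r\zeta^j$ are linearly independent on every tail, so $v=0$, a contradiction.

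It follows that the nonnegative convex function

$$\varphi(y)=\inf\{\mathbb EM:\ M\ge j_0\text{ finitely supported},\ \mathbb EV_M=y\}$$

is finite near $0$ and has a subgradient $a$ there. Thus $j\ge\varphi(V_j)\ge b^\star+\langle a,V_j\rangle$. Take $v_j=-\langle a,V_j\rangle$.

Suppose the largest power of $j$ attached in $v$ to a zero on the unit circle is $r\ge2$. Then $v_j/j^r=t_j+o(1)$, where $t_j=\sum_{|\zeta|=1}c_\zeta\zeta^j$ is real and not identically zero. No $\zeta$ equals $1$, because $g(1)=1$. So the bounded sequence $t_j$ has Cesàro mean zero and positive mean square, which implies $\liminf t_j<0$. This contradicts $v_j\ge b^\star-j$. □

### A.2 PROOF OF LEMMA 5

Let $\zeta$ be a zero of $g_{\rm in}$ of multiplicity $\mu$. Put $k=\mu$ if $|\zeta|<1$, and $k=\min\{\mu,2\}$ if $|\zeta|=1$. The functions $A$ and $B$ are analytic in the open bidisc. Having finite means, they are also $C^1$ on its closure. Both therefore have Taylor expansions through degree $k-1$ at $(\zeta,\zeta)$.

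Suppose $r<k$ is the least degree at which the homogeneous terms $A_r,B_r$ of these expansions are not both zero. Approach $(\zeta,\zeta)$ along rays in the bidisc. Their directions fill an open subset of $\mathbb C^2$, so comparing leading terms in $g(u_p)A=g(u_{p'})B$ gives the polynomial identity

$$u_p^\mu A_r=u_{p'}^\mu B_r.$$

The linear forms $u_p$ and $u_{p'}$ are coprime, so $u_{p'}^\mu$ divides $A_r$. As $r<\mu$, we get $A_r=0$ and then $B_r=0$, a contradiction.

Hence the pgf $A(s,s)$ of the attack size $M$ has vanishing derivatives of orders $0,\dots,k-1$ at each $\zeta$. The zero at the origin, if present, gives $M\ge j_0$. The other zeros give $\mathbb Ev_M=0$ for the sequence in Lemma 4. Therefore $0=\mathbb Ev_M\ge b^\star-\mathbb EM$. □

### A.3 PROOF OF THEOREM 6

**Below $b^\star$.** Let $\mathcal A_b$ be the set of laws on pairs of counts whose mean total is at most $b$. It is compact in $\ell^1$, by Markov's inequality and Fatou's lemma. Identify laws with their pgfs. The map $(p,A)\mapsto g(u_p)A$ is continuous from $[0,1]\times\mathcal A_b$ into $\ell^2$, and by Lemma 5 its value determines $p$. By compactness, for each $\delta>0$ there is $\eta>0$ such that any two images with $|p-p'|\ge\delta$ are at distance at least $\eta$.

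Fix $x$ and put $p=F(x)$. The empirical law of the pairs $(C_t(x),m_t-C_t(x))$ has predictable part $g(u_p)\hat A$, where $\hat A$ is the empirical law of the attacker's pairs of counts. Eq. (1) gives $\hat A\in\mathcal A_b$.

Let $\hat p$ be the parameter of an image nearest to the empirical law. By Eq. (6), $\mathbb P(|\hat p-p|\ge\delta)\le4/(\eta^2T)$. Flagging when $\hat p>q$ has risk at most $2\delta+4/(\eta^2T)$. Let $T\to\infty$ and then $\delta\to0$.

**Above $b^\star$.** Choose a feasible pgf $h_0$ in Eq. (2) with mean below $b$. Choose $\rho\in(0,1)$ such that $g$ and $h_0/g$ are analytic on a neighborhood of $|s|\le1/\rho$. Define

$$c(s)=(1-\eta)\frac{h_0(s)}{g(s)}+\eta\,\frac{1-\rho}{1-\rho s},\qquad h=cg.$$

For small $\eta>0$, $h$ is a pgf with mean below $b$. There are constants $K_0,K_1>0$ such that the coefficients of $c$ and $h$ satisfy

$$|c_d|\le K_1\rho^d\quad(d\ge0),\qquad [s^d]h\ge K_0\rho^d\quad(d\ge j_0).$$

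The second bound comes from the product of $g$ with the geometric term.

Write $u=u_q$ and $u'=u_{q+\delta}$, and set

$$A=c(u)g(u'),\qquad B=h(u).$$

Then $g(u)A=g(u')B$, the series $B$ is a pgf, and $A(s,s)=B(s,s)=h(s)$. It remains to show $A\succeq0$.

The coefficients of $u'-u=\delta(y_1-y_2)$ are bounded in modulus by those of $(\delta/\bar\alpha)u$. The degree-$d$ part of $A$ vanishes for $d<j_0$. For $d\ge j_0$ it is

$$\sum_{j\le d}\nu(j)\,c_{d-j}\,u'^{\,j}u^{d-j}\ \succeq\ \rho^d\Big[K_0-K_1\sum_{j\ge0}\nu(j)\rho^{-j}\big((1+\delta/\bar\alpha)^j-1\big)\Big]u^d.$$

The bracket does not depend on $d$. By dominated convergence it is positive for small $\delta>0$.

Use $A$ in world $q$ and $B$ in world $q+\delta$, independently across windows. The two streams have the same law. By the law of large numbers, each attack overspends with probability $o(1)$. Eq. (7) gives $\liminf R_T\ge q\delta/2$.

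**Bounds on $b^\star$.** If $g_{\rm in}=1$, then $M=0$ is feasible. Otherwise every feasible $M$ satisfies $1=|\mathbb E(1-\zeta^M)|\le|1-\zeta|\,\mathbb EM$. Finally, Lemma 5 with $A=g(u_{p'})$ and $B=g(u_p)$ gives $b^\star\le\lambda$. □

### A.4 PROOF OF THEOREM 7

For every $j\ge0$, the definition of $w$ gives

$$\mathbb E\,w(N+j)=0,\qquad \mathbb E[N\,w(N+j)]=v_j.$$

Fix $x$ and put $\delta=F(x)-q$. The poison's contribution to $C_t(x)-qm_t$ is $\mathcal G_t$-measurable. The honest contribution has mean $\delta N_t$ given $\mathcal G_t$ and $N_t$. Hence

$$\mathbb E\big[w(m_t)(C_t(x)-qm_t)\mid\mathcal G_t\big]=\delta\,v_{M_t}.$$

By Eqs. (1) and (3), $T^{-1}\sum_tv_{M_t}\ge b_0-b$. So the predictable part of the averaged statistic has the sign of $\delta$ and modulus at least $|\delta|(b_0-b)$.

Each term is bounded by $K$, which is finite because $w$ decays geometrically. Eq. (6) and Markov's inequality give Eq. (5). Under the theorem's last hypothesis $j_0=0$, and Lemma 4 supplies Eq. (3) with $b_0=b^\star$. □

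### A.5 PROOF OF THEOREM 8: UPPER BOUNDS

Fix $x$, and put $p=F(x)$ and $\delta=p-q$.

**The pooled estimate.** Let $\xi$ be $(nT)^{-1}$ times the modulus of the sum of $\mathbf 1\{y\le x\}-p$ over all honest scores. Then $\mathbb E\xi^2\le C/(nT)\le C\epsilon^2/T$. Since $W\ge1$, we have $\sum_tN_t\ge nT/2$ except with probability at most $4/(nT)$. On that event,

$$|\bar p-p|\le2\xi+2\epsilon.$$

Flagging when $\bar p>q$ thus has resolution $O(\epsilon)$, which is the upper bound in (a).

Except with probability $C\epsilon^2/(T\delta^2)$, this event holds and $\xi\le|\delta|/12$. Then the first branch of the ratio rule cannot err, and the second branch is reached only if $|\delta|\le6\epsilon$. It remains to analyze $S$ for such $\delta$.

**Noise.** Let $\mathcal K$ be $\{1,2\}$ in the difference version and $\Gamma$ in the contour version. The function $L$ has no zero on $\mathcal K$. Choose a closed disc $\mathcal D$ in $\operatorname{Re}z>0$ with $\mathcal K$ in its interior, and write $s=1-z/n$.

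For small $\epsilon_0$, we have $|s|^2\le1-c/n$ on $\mathcal D$. Also $\tau^2=\gamma^2/(\epsilon n)^2\le\gamma^2/n$. So for small $\gamma$, every factor in $G_\tau$ and $G_0$ has modulus at most $1$ on $\mathcal D$.

Put $\theta=n\tau\delta=\gamma\delta/\epsilon$, so that $|\theta|\le6\gamma$. An honest factor has mean $s(1+i\tau\delta)$, so the predictable parts are

$$\bar G_\tau(z)=L(z-is\theta)H_\tau(z),\qquad \bar G_0(z)=L(z)H_0(z),$$

where $H_\tau$ is defined like $G_\tau$ using only the poison. Let

$$\xi'=\sup_{\mathcal K}\big(|G_\tau-\bar G_\tau|+|G_0-\bar G_0|\big).$$

Eq. (6) on $\partial\mathcal D$ and Cauchy's formula give $\mathbb E\xi'^2\le C/T$.

**Bias.** For numbers of modulus at most $1$, $|\prod a_k-\prod a_k'|\le\sum|a_k-a_k'|$. With Eq. (1), this gives on $\mathcal D$

$$|H_0-1|\le\epsilon|z|,\qquad |H_\tau-1|\le\epsilon|z|+\gamma,$$

and shows that $H_0$ and $H_\tau$ are $2\epsilon$-Lipschitz there. Thus $H_\tau/H_0$ is analytic on $\mathcal D$ and equals $1+O(\gamma+\epsilon)$. The quantity $\beta=\Lambda(H_\tau/H_0)$ is $O(\epsilon)$ in the difference version. In the contour version $\beta=0$, by Cauchy's theorem.

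**Signal.** The number $D=\Lambda(L'/L)$ is real and positive. For the difference version this follows from strict convexity of $\log L$. For the contour version it follows from the argument principle. Taylor expansion of $L$ gives

$$\Lambda(\bar G_\tau/\bar G_0)=\beta-i\theta\big(D+O(\gamma+\epsilon)\big)+O(\theta^2),$$

with constants independent of $\gamma$. Since $|\bar G_0|$ is bounded below on $\mathcal K$, replacing $\bar G$ by $G$ changes this by $O(\xi')$ whenever $\xi'$ is below a small constant.

Fix $\gamma$ and $\epsilon_0$ small enough that, on this event,

$$|S-D\theta|\le D|\theta|/2+|\beta|+C\xi'.$$

In the contour version, $S$ then has the sign of $\delta$ whenever $\xi'\le c|\theta|$. The same holds in the difference version provided $|\delta|\ge C\epsilon^2$. Finally, $\mathbb P(\xi'>c|\theta|)\le C\epsilon^2/(T\delta^2)$. For $|\delta|<C\epsilon^2$ the resolution bound in (b) is trivial, so both resolutions follow. □

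### A.6 PROOF OF THEOREM 8: LOWER BOUNDS, AND PROPOSITION 9

Say that traffic has *load $a$ and imbalance $y$* if its two cell counts are independent Poisson variables with means $n(qa+y)$ and $n(\alpha a-y)$. This is well defined when $|y|\le\bar\alpha a$. Loads and imbalances add under superposition. Honest traffic has load $W$, with imbalance $0$ in world $q$ and $\delta W$ in world $q+\delta$.

Put $\eta=\epsilon/16$. Every attack below has mean load at most $2\eta$, so by Markov's inequality it overspends with probability at most $1/8$. By Eq. (7), a lower bound of order $\delta$ follows whenever the unstopped attacks give $\mathrm{TV}\le1/4$.

**Known load: order $\epsilon$.** Use load $\eta$, with imbalance $\delta W_t$ in world $q$ and $0$ in world $q+\delta$. For $\delta=\bar\alpha\eta/\sup W$ this is well defined, and the streams have the same law. This proves the lower bound in (a) and the second statement of Proposition 9.

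**Added noise: order $\epsilon/\sqrt T$.** Put $e=\bar\alpha\eta$. In both worlds use load $\eta$ and an imbalance drawn afresh for each window from the density

$$\psi(y)=e^{-1}\cos^2\big(\pi y/(2e)\big),\qquad |y|\le e.$$

The squared Hellinger distance between $\psi$ and its shift by $a$ is at most $a^2\int((\sqrt\psi)')^2=\pi^2a^2/(4e^2)$. Even if the defender is told every total load and total imbalance, the squared Hellinger distance between the worlds is at most $CT\delta^2/\epsilon^2$. Taking $\delta=c\epsilon/\sqrt T$ proves the lower bound in (c) and the second term in (b).

**Pooled rules: order $\epsilon$.** Draw the imbalance from $\psi$ once and use it in all windows. The law of the pooled scores depends only on average load and average imbalance. Given the honest loads, the worlds differ by a single shift of $\psi$, of size at most $\delta\sup W$. So $\delta=c\epsilon$ is admissible, which completes Proposition 9.

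**Zero-free load: order $\epsilon^2$.** Let $w_0=\min W$. The polynomial $f(X)=\mathbb EX^{W-w_0}=\sum_{k=0}^df_kX^k$ has no zero in $|X|\le1$. The coefficients of $1/f$ are therefore $O(\rho^j)$ for some $\rho<1$.

For an integer $J$, put $J_1=2J+d$ and

$$\kappa(Y)=\Big(\frac{1+Y+\dots+Y^{J-1}}J\Big)^2,\qquad
\Delta=\Big(\frac{f(XY)}{f(X)}-1\Big)\kappa=\sum_{k=1}^d\frac{f_kX^k}{f(X)}\,(Y^k-1)\kappa.$$

Adjacent coefficients of $\kappa$ differ by at most $J^{-2}$. So the coefficient of $X^jY^l$ in $\Delta$ has modulus at most $K_2\rho^jJ^{-2}$, and it vanishes unless $j\ge1$ and $0\le l\le J_1$. Define

$$\Phi=K_2J^{-2}\sum_{j\ge1}\rho^jX^j\sum_{|l|\le J_1}Y^l.$$

Since $\kappa$ is a pgf supported in $[0,2J]$, the coefficient of $\kappa\Phi$ at each such $(j,l)$ is exactly $K_2\rho^jJ^{-2}$. Hence $\kappa\Phi+\Delta\succeq0$.

Both $\phi=\Phi(1,1)$ and $\partial_X\Phi(1,1)$ are $O(1/J)$. For large $J$, set

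$$B=(1-\phi)\frac{\kappa}{1-\Phi},\qquad
A=\frac{f(XY)}{f(X)}B=(1-\phi)\Big(\kappa+\frac{\kappa\Phi+\Delta}{1-\Phi}\Big).$$

Both series have nonnegative coefficients, and $A(X,1)=B(X,1)$ has total mass $1$. They are thus laws of pairs $(j,l)$. Under each, $\mathbb Ej=O(1/J)$ and $|l|\le(j+1)J_1$.

Choose $J=\lceil C/\epsilon\rceil$ so that $\mathbb Ej\le\eta$, and put

$$\delta=\frac{\bar\alpha\eta}{J_1+w_0}\asymp\epsilon^2.$$

In each window the attacker draws $(j,l)$ from $Y^{w_0}A$ in world $q$, and from $B$ in world $q+\delta$. It adds load $j+\eta$ and imbalance $\delta l$. This is well defined because $\delta|l|\le\bar\alpha\eta(j+1)\le\bar\alpha(j+\eta)$.

The identity

$$X^{w_0}f(X)\cdot Y^{w_0}A=(XY)^{w_0}f(XY)\cdot B$$

says that total load and total imbalance have the same joint law in the two worlds. The unstopped streams are therefore identically distributed, and Eq. (7) gives $R_T\ge c\epsilon^2$ for every $T$. □

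### A.7 PROOF OF COROLLARY 10

The oracle has type-I error $\alpha$, and the rule disagrees with it on a normal score with probability at most $4r$. Given $Z$ with $F(Z)>q+\eta$, the rule fails to flag $Z$ with probability at most $r^2/\eta^2$. Its power is therefore at least $\mathbb P(F(Z)>q+\eta)-r^2/\eta^2$, which is the stated bound. □
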